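# Meta Reinforcement Learning with Finite Training Tasks: an Elementary Proof of the Density Estimation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta reinforcement learning (meta RL) agent sees finitely many training tasks and must act well on a new task from the same distribution. Rimon, Tamar and Adler bounded the regret of an agent that fits a Gaussian kernel density estimate to its training tasks and plans optimally for that estimate. Their proof rests on a uniform convergence theorem for kernel density estimators. In this work we give a short, self-contained proof of their bound, with the same hypotheses, estimator, bandwidth and confidence level, and a smaller constant. Only the integrated estimation error matters. Its bias is controlled by one Lipschitz approximation, and its random part is an average of bounded vectors in a Hilbert space. We also show that their extension to low dimensional task distributions fails as printed, and derive a corrected version from the same argument.

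## 1 Introduction

Reinforcement learning from scratch is slow, because the agent has to explore without knowing what to expect. Meta RL supplies this knowledge through training tasks drawn from the same prior as the test task. The best an agent can do is to follow the *Bayes-optimal* policy for that prior. The basic statistical question is how many training tasks it needs in order to come close.

Tamar, Soudry and Zisselman [2] answered this question for a regularized model-free learner. Rimon, Tamar and Adler [1] then analysed a model-based learner, which plans for a kernel density estimate (KDE) of the prior. Their main generalization bound [1, Theorem 6] concerns an $\alpha$-Hölder prior in dimension $d$. With $n$ tasks, the regret is at most an explicit constant times $(\log n/n)^{\alpha/(2\alpha+d)}$, with probability at least $1-1/n$.

The proof in [1] bounds the regret by the *largest* error of the KDE. It then invokes a theorem of Jiang [3], which is proved by Vapnik–Chervonenkis (VC) theory, and evaluates the constants of that theorem through Gamma function estimates.

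We show that these steps can all be dropped. Regret is an average over tasks, so we bound the *integrated* error directly. The complete proof is in Sections A.2–A.5. Beyond elementary integration and probability, it uses only the fact that Lipschitz functions are differentiable almost everywhere.

To see why averaging helps, consider a prior shaped like a cone. At the tip, a Gaussian step $hZ$ lowers the density in proportion to its length, about $h\sqrt d$. At a typical point only the component of the step along the gradient matters to first order, and that component has size about $h$. The bound in [1] has a bias constant free of $d$. Such a constant is false for the largest error (Example 1) but true for the integrated error, so our argument also closes a gap in the original proof.

## 2 Background

**Notations:** We write $\|\cdot\|$ for a Euclidean or Hilbert norm, $\|\cdot\|_p$ for an $L_p$ or $\ell_p$ norm, $|A|$ for the volume of a set, and $x_+=\max(x,0)$. Throughout, $Z$ is a standard Gaussian vector.

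### 2.1 Markov Decision Processes

We work in the setting of [1, 2]. A task is a Markov decision process (MDP) $M$ with costs in $[0,C_{max}]$. Given a state $s$ and an action $a$, the cost and next state have joint law $P_M(\cdot,\cdot\mid s,a)$. A policy $\pi$ may depend on the whole history. Its loss over $T$ steps is
$$L_{M,\pi}=\mathbb E_{\pi,M}\Big[\sum_{t=0}^{T-1}c_t\Big]\in[0,C_{max}T].$$
The main proof uses nothing about MDPs except this range.

### 2.2 Kernel Density Estimation

The Gaussian kernel of bandwidth $h$ is $K_h(x)=(2\pi h^2)^{-d/2}e^{-\|x\|^2/2h^2}$, and $\|K_h\|_2=(4\pi h^2)^{-d/4}$. We denote the smoothing of a function $\phi$ by
$$\phi_h(x)=(K_h*\phi)(x)=\mathbb E\,\phi(x+hZ).$$
Given independent samples $\theta_1,\dots,\theta_n$ from a density $f$, the Gaussian KDE is
$$\widehat f_G=\frac1n\sum_{i=1}^nK_h(\cdot-\theta_i),\qquad\text{so that}\qquad \mathbb E\widehat f_G=f_h .$$
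We need one assumption on $f$, which is Assumption 3 of [1].

**Assumption 1.** For some $\alpha\in(0,1]$ and $C_\alpha>0$, we have $|f(x)-f(y)|\le C_\alpha\|x-y\|^\alpha$ for all $x,y\in\mathbb R^d$.

## 3 Problem Statement

Tasks are indexed by a bounded Borel set $\Theta\subset\mathbb R^d$, through a map $g$ from $\Theta$ to MDPs. The prior is a density $f$ that vanishes outside $\Theta$.

### 3.1 The Learning Problem

For a density $p$ on $\mathbb R^d$, let
$$\mathcal L_p(\pi)=\int_\Theta L_{g(\theta),\pi}\,p(\theta)\,d\theta ,$$
and let $\pi_p^*$ be any minimizer. As in [1], we assume that losses are measurable and that minimizers exist. The integral runs over $\Theta$ because that is the domain of $g$. The proof in [1] needs the same convention, in its step $\|f-\widehat f\|_1\le|\Theta|\,\|f-\widehat f\|_\infty$. Remark 2 treats maps $g$ that are extended beyond $\Theta$.

The Bayes-optimal policy is $\pi_{BO}=\pi_f^*$, and the regret of $\pi$ is $\mathcal R(\pi)=\mathcal L_f(\pi)-\mathcal L_f(\pi_{BO})$. The learner receives $n\ge2$ independent samples from $f$, forms $\widehat f_G$ with bandwidth
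$$h=(\log n/n)^{1/(2\alpha+d)},$$
and outputs $\pi^*_{\widehat f_G}$. Theorem 6 of [1] states that, with probability at least $1-1/n$,
$$\mathcal R(\pi^*_{\widehat f_G})\le 2C_{max}T\,|\Theta|\,C_d\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d}},\tag{1}$$
where
$$C_d=C_\alpha2^{\frac{\alpha-1}2}+\frac{16d\sqrt{C_\alpha\Delta_{max}^\alpha+1/|\Theta|}}{\sqrt2\,(2\pi)^{d/4}}+\frac{64d^2}{(2\pi)^{d/2}}$$
and $\Delta_{max}$ is the $\ell_1$ diameter of $\Theta$. Our goal is to prove (1), including its constant.

## 4 Generalization Bounds

We first pass from regret to integrated error. The proof, in Section A.2, is the comparison used in [1, Lemma 3], with a factor of two saved.

**Lemma 1.** For every density $\widehat f$, we have $\mathcal R(\pi^*_{\widehat f})\le C_{max}T\int_\Theta|f-\widehat f|$.

We split the error of the KDE into the bias $f-f_h$ and the fluctuation $f_h-\widehat f_G$. For the bias, we approximate $f$ from below by a Lipschitz function, to which the observation about gradients in the introduction applies. The proof is in Section A.3.

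**Lemma 2.** Under Assumption 1, we have $\int_\Theta|f-f_h|\le|\Theta|\,C_\alpha h^\alpha$ for every $h>0$.

For the fluctuation, we regard $\widehat f_G$ as an average of $n$ independent vectors in $L_2(\mathbb R^d)$. Hoeffding's inequality is known to hold for such averages [9, 10]. Section A.4 proves it in a few lines.

**Lemma 3.** Let $X_1,\dots,X_n$ be i.i.d. in a real separable Hilbert space, with $\|X_i\|\le b$. With probability at least $1-\delta$,
$$\Big\|\frac1n\sum_iX_i-\mathbb EX_1\Big\|\le b\sqrt{\frac{8\log(2/\delta)}n}.$$

Adding the two errors gives the main result (Section A.5).

**Theorem 4.** Under Assumption 1, with probability at least $1-1/n$,
$$\mathcal R(\pi^*_{\widehat f_G})\le C_{max}T\Big(|\Theta|\,C_\alpha+\frac{4\sqrt{|\Theta|}}{(4\pi)^{d/4}}\Big)\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d}}.$$
In particular, (1) holds.

**Remark 1.** Truncating $\widehat f_G$ to $\Theta$ and renormalizing multiplies $\mathcal L_{\widehat f_G}$ by a positive number, which does not change its minimizers. Theorem 4 therefore also gives the truncated version of the bound [1, Remark 2].

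**Remark 2.** Suppose that $g$ is extended arbitrarily to $\mathbb R^d$, and that the learner minimizes the loss integrated over all of $\mathbb R^d$. The same argument gives, with probability at least $1-1/n$,
$$\mathcal R(\pi^*_{\widehat f_G})\le 2C_{max}T\Big(\frac{|\Theta|\,C_\alpha}{(2\pi)^{\alpha/2}}+\frac{4\sqrt{|\Theta|}}{(4\pi)^{d/4}}\Big)\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d}}.\tag{2}$$
This implies (1) for $\alpha\ge0.274$, and (1) up to a factor $\sqrt2$ for all $\alpha$. Some loss is unavoidable, because for this learner (1) can be false when $\alpha$ is small. Section A.6 proves these claims.

The route taken in [1] cannot give the constant $C_d$. Lemma 5 of [1] asserts that $\|\widehat f_G-f\|_\infty\le C_dh^\alpha$ with probability at least $1-1/n$, and the cone is a counterexample.

**Example 1** [Cone prior]. Let $d=2$, $\alpha=1$ and $f(x)=C_\alpha(\rho-\|x\|)_+$, where $C_\alpha=3/(\pi\rho^3)$ and $\Theta$ is the disc of radius $\rho$. As $\rho\to0$ we have $C_d=C_\alpha+O(1/\rho)$, so we may fix $\rho$ with $C_d<1.2\,C_\alpha$. As $n\to\infty$,
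$$\frac{f(0)-f_h(0)}h\to C_\alpha\mathbb E\|Z\|=C_\alpha\sqrt{\pi/2}>1.25\,C_\alpha .$$
The variance of $\widehat f_G(0)$ is at most $\|f\|_\infty\|K_h\|_2^2/n=O(h^2/\log n)$. Hence $\|\widehat f_G-f\|_\infty>C_dh$ with probability tending to one.

### 4.1 Bounds for Parametric Spaces with Low Dimensional Structure

This subsection is not needed for Theorem 4. It concerns the extension in [1] that applies principal component analysis (PCA) before the KDE.

Let $\Sigma=\mathbb E[\theta\theta^T]$, which is the covariance matrix for a centered prior, have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Fix $d'<d$. Let the rows of $W\in\mathbb R^{d'\times d}$ be leading orthonormal eigenvectors of $\widehat\Sigma=\frac1n\sum_i\theta_i\theta_i^T$. Write $\Theta_L=W\Theta$, and let $f_W$ be the density of the image of the prior under $W$.

**Assumption 2** (cf. Assumptions 5–7 of [1]). The map $g$ is defined on $\mathbb R^d$, only costs and transitions depend on $\theta$, and for all $s,a,\theta,\theta'$,
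$$\|P_{g(\theta)}(\cdot,\cdot\mid s,a)-P_{g(\theta')}(\cdot,\cdot\mid s,a)\|_1\le C_g\|\theta-\theta'\|_1 .$$
Moreover, $\lambda_{d'+1}\le\epsilon$, and $f_W$ is $\alpha'$-Hölder on $\mathbb R^{d'}$ with constant $C_{\alpha'}$.

The learner forms the Gaussian KDE $\widehat f_W$ of the points $W\theta_i$, with $h=(\log n/n)^{1/(2\alpha'+d')}$. It outputs a policy $\widehat\pi$ that is optimal for the image of $\widehat f_W$ under $W^T$. Theorem 9 of [1] states a bound on $\mathcal R(\widehat\pi)$ that tends to $2C_{max}T^2C_g\sqrt{\epsilon(d-d')}$ as $n\to\infty$. Its proof identifies the $\ell_1$ and Euclidean norms, and the next example shows that a factor of order $\sqrt d$ is missing.

**Example 2** [Many small coordinates]. Let $d=m+1$ with $m\ge100$, and let $d'=T=C_{max}=1$. Under the prior the coordinates $x_j$ are independent with symmetric triangular densities, on $[-1,1]$ for $j=1$ and on $[-1/m,1/m]$ for $j\ge2$. Thus $\epsilon=1/(6m^2)$. The prior is Lipschitz with bounded support, so its one-dimensional marginals are uniformly Lipschitz.

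There is one state, and there are two actions with Bernoulli costs. Their means are $\min(1,\sum_{j\ge2}|x_j|)$ and $1/6$, so $C_g=2$. The first action has prior mean cost $1/3$. Since $W$ converges to the first coordinate axis, the estimated cost of that action tends to $0$ in probability. The regret is therefore $1/6$ with probability tending to one, whereas the bound of [1] tends to $4/\sqrt{6m}<1/6$.

Our argument gives the following corrected bound, proved in Section A.7.

**Theorem 5.** Suppose that Assumption 2 holds and $\|\theta\|\le\rho$ on $\Theta$. With probability at least $1-1/n$,
$$\begin{aligned}\mathcal R(\widehat\pi)\le{}&2C_{max}T\Big(|\Theta_L|C_{\alpha'}+\frac{4\sqrt{\kappa|\Theta_L|}}{(4\pi)^{d'/4}}\Big)\Big(\frac{\log n}n\Big)^{\frac{\alpha'}{2\alpha'+d'}}\\&+\sqrt d\,C_{max}T^2C_g\sqrt{\min\Big(\tau\sqrt{2d'},\frac{2\tau^2}{\lambda_{d'}-\lambda_{d'+1}}\Big)+\epsilon(d-d')},\end{aligned}$$
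where $\tau=\rho^2\sqrt{8\log(4n)/n}$ and $\kappa\log n=\log(4n)+dd'\log(1+2\rho\sqrt n/h)$.

For fixed $\rho$ we have $\kappa=O(dd')$. The conclusion drawn in [1] thus stands: the exponent in the rate involves only the low dimension $d'$.

## 5 Related Work

The PAC formulation of meta RL used here is due to Tamar et al. [2]. The estimator, the bound (1) and the reduction to density estimation are due to Rimon et al. [1], and we know of no other proof of (1). Simchowitz et al. [5] bound the effect of a misspecified prior on posterior sampling algorithms in terms of total variation.

The integrated error of the KDE has a classical theory, developed by Devroye and coauthors [6, 7], and the idea of working with it comes from there. That theory yields the rate in (1). However, the usual pointwise bias estimate $C_\alpha h^\alpha\mathbb E\|Z\|^\alpha$ grows like $d^{\alpha/2}$, so it does not yield the constant. Treating a kernel average as a mean in $L_2$ is also standard; see Tolstikhin et al. [8, Proposition A.1].

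Our tools are all known. The Lipschitz approximation in Lemma 2 is the classical inf-convolution, as in McShane [11]. Stéphanovitch [12, Lemma 5] recently used it to extend concentration bounds from Lipschitz to Hölder functions. Inequality (3) below is the Euclidean heat semigroup estimate used by Ledoux [13]. Lemma 3, and the use of the hyperbolic cosine to prove it, are found in Pinelis [9]; see also Kallenberg and Sztencel [10]. Our contribution is to combine these tools into a complete proof of (1).

In Theorem 5, the deterministic PCA step is that of Reiß and Wahl [4, Proposition 2.2]. Biau and Mas [14] studied, asymptotically, the dependence created by running PCA and KDE on the same sample.

## 6 Discussion & Future Work

We proved the KDE regret bound for meta RL without uniform convergence theory. Averaging over tasks shortens the argument and makes the dimension-free bias constant valid. We leave open whether the factor $\sqrt\kappa$ in Theorem 5, which pays for using one sample for both PCA and KDE, can be removed.

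## A Appendix

### A.1 Limitations

As in [1], the learner knows $g$, observes the parameters of the training tasks, and plans exactly. Assumption 1 is imposed on all of $\mathbb R^d$, so the prior vanishes on the boundary of $\Theta$.

Theorem 5 does not reproduce the constants of [1, Theorem 9]. Besides the necessary factor $\sqrt d$, it contains $\kappa$, has an extra logarithm in the PCA term, and uses the radius $\rho$ in place of a sub-Gaussian scale.

### A.2 Regret and Integrated Error

**Lemma 1.** For every density $\widehat f$, we have $\mathcal R(\pi^*_{\widehat f})\le C_{max}T\int_\Theta|f-\widehat f|$.

*Proof.* Let $u(\theta)=L_{g(\theta),\pi^*_{\widehat f}}-L_{g(\theta),\pi_{BO}}$. Then $|u|\le C_{max}T$, and $\int_\Theta u\widehat f\le0$ by the optimality of $\pi^*_{\widehat f}$. Hence
$$\mathcal R(\pi^*_{\widehat f})=\int_\Theta uf\le\int_\Theta u\,(f-\widehat f)\le C_{max}T\int_\Theta|f-\widehat f|.\qquad\square$$

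### A.3 The Bias of the Gaussian KDE

**Lemma 2.** Under Assumption 1, we have $\int_\Theta|f-f_h|\le|\Theta|\,C_\alpha h^\alpha$ for every $h>0$.

*Proof.* The concave function $C_\alpha t^\alpha$ lies below its tangent at any point $\sigma>0$. That is, for all $t\ge0$,
$$C_\alpha t^\alpha\le\eta+\ell t,\qquad\text{where }\ \eta=(1-\alpha)C_\alpha\sigma^\alpha,\quad\ell=\alpha C_\alpha\sigma^{\alpha-1}.$$
Define
$$\phi(x)=\inf_{y\in\mathbb R^d}\{f(y)+\ell\|x-y\|\}.$$
This function is $\ell$-Lipschitz, and $0\le\phi\le f$. Since $f(x)\le f(y)+\eta+\ell\|x-y\|$ for all $y$, we also have $f\le\phi+\eta$. So $r=f-\phi$ and its smoothing $r_h$ both take values in $[0,\eta]$, and $|r-r_h|\le\eta$.

By Rademacher's theorem, $\nabla\phi$ exists almost everywhere. Where it exists it has norm at most $\ell$, and outside $\Theta$ it is zero, because there $\phi$ attains its minimum $0$. Integrating along segments gives $\|\phi(\cdot+v)-\phi\|_1\le\int|v\cdot\nabla\phi|$ for every vector $v$. Take $v=hZ$, and note that $Z\cdot\nabla\phi(x)$ is a centered Gaussian with standard deviation $\|\nabla\phi(x)\|$. This gives
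$$\|\phi-\phi_h\|_1\le h\int\mathbb E|Z\cdot\nabla\phi|=h\sqrt{2/\pi}\int\|\nabla\phi\|\le\sqrt{2/\pi}\;\ell h\,|\Theta|.\tag{3}$$
Therefore $\int_\Theta|f-f_h|\le|\Theta|(\eta+\ell h)$. For $\sigma=h$, the right side equals $|\Theta|C_\alpha h^\alpha$. $\square$

### A.4 Averages in a Hilbert Space

**Lemma 3.** Let $X_1,\dots,X_n$ be i.i.d. in a real separable Hilbert space, with $\|X_i\|\le b$. With probability at least $1-\delta$, we have $\|\frac1n\sum_iX_i-\mathbb EX_1\|\le b\sqrt{8\log(2/\delta)/n}$.

*Proof.* Put $Y_i=X_i-\mathbb EX_i$ and $\beta=2b$, so that $\|Y_i\|\le\beta$. For a fixed vector $v$,
$$\|v+Y_i\|^2\le\|v\|^2+\beta^2+2\langle v,Y_i\rangle .$$
The right side lies in the interval with endpoints $(\|v\|\pm\beta)^2$, and its mean is the midpoint. For $t>0$, the function $q\mapsto\cosh(t\sqrt q)$ is increasing and convex on $[0,\infty)$, since its power series has positive coefficients. Bounding it by its chord on that interval gives
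$$\mathbb E\cosh(t\|v+Y_i\|)\le\tfrac12\cosh(t\|v\|+t\beta)+\tfrac12\cosh(t\|v\|-t\beta)=\cosh(t\|v\|)\cosh(t\beta).$$
By independence and induction, $S=\sum_iY_i$ satisfies $\mathbb E\cosh(t\|S\|)\le\cosh(t\beta)^n\le e^{nt^2\beta^2/2}$. Markov's inequality with $t=x/\beta^2$ yields
$$\Pr(\|S\|\ge nx)\le2e^{-nx^2/(2\beta^2)}.$$
The right side equals $\delta$ for $x=b\sqrt{8\log(2/\delta)/n}$. $\square$

### A.5 The KDE Regret Bound

**Theorem 4.** Under Assumption 1, with $h=(\log n/n)^{1/(2\alpha+d)}$ and probability at least $1-1/n$,
$$\mathcal R(\pi^*_{\widehat f_G})\le C_{max}T\big(|\Theta|C_\alpha+4(4\pi)^{-d/4}\sqrt{|\Theta|}\big)h^\alpha .$$
In particular, (1) holds.

*Proof.* Apply Lemma 3 to $X_i=K_h(\cdot-\theta_i)\in L_2(\mathbb R^d)$, with $b=(4\pi h^2)^{-d/4}$ and $\delta=1/n$. Since $\log(2n)\le2\log n=2nh^{2\alpha+d}$, with probability at least $1-1/n$ we have
$$\|\widehat f_G-f_h\|_2\le4(4\pi)^{-d/4}h^\alpha.\tag{4}$$
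Lemma 2 and the Cauchy–Schwarz inequality give
$$\int_\Theta|f-\widehat f_G|\le|\Theta|C_\alpha h^\alpha+\sqrt{|\Theta|}\,\|\widehat f_G-f_h\|_2,$$
and Lemma 1 yields the stated bound. It implies (1) because, term by term,
$$2|\Theta|C_d\ge2^{\frac{\alpha+1}2}|\Theta|C_\alpha+\frac{16\sqrt2\,d\sqrt{|\Theta|}}{(2\pi)^{d/4}}\ge|\Theta|C_\alpha+\frac{4\sqrt{|\Theta|}}{(4\pi)^{d/4}}.\qquad\square$$

This completes the proof of the main theorem. The remaining two sections concern variants.

### A.6 Tasks Outside the Parametric Space

*Proof of the upper bound in Remark 2.* Run the proof of Lemma 1 over $\mathbb R^d$. As $f$ and $\widehat f_G$ both have mass one and $f$ vanishes outside $\Theta$,
$$\mathcal R(\pi^*_{\widehat f_G})\le C_{max}T\|f-\widehat f_G\|_1=2C_{max}T\int_\Theta(f-\widehat f_G)_+.\tag{5}$$
In the proof of Lemma 2, the function $\phi-\phi_h$ has integral zero, so its positive part has integral at most half the right side of (3). Taking $\sigma=h/\sqrt{2\pi}$ gives
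$$\int_\Theta(f-f_h)_+\le|\Theta|(\eta+\ell\sigma)=|\Theta|C_\alpha\sigma^\alpha .$$
Together with (4) and Cauchy–Schwarz, this proves (2). Finally, $(2\pi)^{-\alpha/2}\le2^{(\alpha-1)/2}$ whenever $(4\pi)^\alpha\ge2$, which holds for $\alpha\ge0.274$. For every $\alpha$, the same inequality holds with an extra factor $\sqrt2$ on the right. $\square$

*Proof that (1) can fail for this learner.* Let $d=T=C_{max}=1$. Let $J$ be the interval of length $2e^{1/\alpha^2}$ with right endpoint $-3$. Put
$$D=\bigcup_{k=1}^N[k,k+0.1],\qquad\Theta_0=D\cup J,\qquad f_0=c\,\mathrm{dist}(\cdot,\Theta_0^c)^\alpha ,$$
where $c$ makes $f_0$ a density. Then $f_0$ is $\alpha$-Hölder with constant $c$, and a component of $\Theta_0$ of length $w$ has mass $cw(w/2)^\alpha/(1+\alpha)$.

Choose the least $N$ for which $D$ has mass at least $2/3$. As $\alpha\to0$, we have $N\to\infty$, $c|D|\to2/3$ and $c|J|\to0$. Since $2\sqrt2/3<0.95$, we may fix $\alpha$ with $2^{(1+\alpha)/2}c|\Theta_0|<0.95$.

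The sum of a unimodal density over integer shifts is at most its integral plus its maximum. So for $x\in D$,
$$\Pr(x+Z\in\Theta_0)\le0.1\,(1+1/\sqrt{2\pi})+\Pr(Z\le-4)<0.15 .$$
Hence $\Pr(X+Z\in\Theta_0)<0.44$ when $X\sim f_0$ is independent of $Z$.

Given $n$, rescale by the bandwidth: $\Theta=h\Theta_0$, $f=h^{-1}f_0(\cdot/h)$ and $C_\alpha=ch^{-1-\alpha}$. Take one state and two actions, with costs $\mathbf 1_\Theta(\theta)$ and $1-\mathbf 1_\Theta(\theta)$. The estimated cost $\int_\Theta\widehat f_G$ of the first action is an average of $n$ independent variables in $[0,1]$, each with mean below $0.44$. With probability tending to one, the learner therefore picks the first action and has regret $1$. The right side of (1) is $2^{(1+\alpha)/2}c|\Theta_0|+O(h^{1/2+\alpha})$, which is less than $1$ for large $n$. $\square$

### A.7 Regret Bounds After Dimensionality Reduction

*Proof of Theorem 5.* Write $\widehat P=W^TW$ and $u(\theta)=L_{g(\theta),\widehat\pi}-L_{g(\theta),\pi_{BO}}$.

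**Reduction to dimension $d'$.** Run one policy in $g(\theta)$ and in $g(\theta')$, coupling each step maximally while the histories agree. The histories separate with probability at most $TC_g\|\theta-\theta'\|_1/2$. Applying this to both policies gives
$$|u(\theta)-u(\theta')|\le\sqrt d\,C_{max}T^2C_g\|\theta-\theta'\| .$$
Take $\theta'=\widehat P\theta$ and integrate against $f$. By Cauchy–Schwarz,
$$\mathcal R(\widehat\pi)\le\int u(W^Ty)f_W(y)\,dy+\sqrt d\,C_{max}T^2C_g\sqrt{\operatorname{tr}\big(\Sigma(I-\widehat P)\big)}.\tag{6}$$
Optimality of $\widehat\pi$ gives $\int u(W^Ty)\widehat f_W(y)\,dy\le0$. Arguing as in (5) and using Lemma 2, we bound the integral in (6) by
$$2C_{max}T\big(|\Theta_L|C_{\alpha'}h^{\alpha'}+\sqrt{|\Theta_L|}\,\|F_W\|_2\big),\qquad F_W=\widehat f_W-(f_W)_h .$$

**The KDE error.** Since $W$ depends on the sample, we bound $F_V$ simultaneously for all $d'\times d$ matrices $V$ with orthonormal rows. Let $\gamma=h/(\rho\sqrt n)$. By comparison of volumes, these matrices have a $\gamma$-net in operator norm with at most $(1+2/\gamma)^{dd'}$ elements. By Lemma 3 and a union bound, with probability at least $1-1/(2n)$, every $V$ in the net satisfies $\|F_V\|_2\le\|K_h\|_2\sqrt{8\kappa\log n/n}$. Moreover,
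$$\|K_h(\cdot-v)-K_h\|_2^2=2\|K_h\|_2^2\big(1-e^{-\|v\|^2/4h^2}\big)\le\|K_h\|_2^2\,\frac{\|v\|^2}{2h^2},$$
so moving $V$ by at most $\gamma$ moves $F_V$ by at most $\|K_h\|_2\sqrt{2/n}$. As $\kappa\log n\ge2$, we obtain
$$\|F_W\|_2\le4\|K_h\|_2\sqrt{\kappa\log n/n}=4\sqrt\kappa\,(4\pi)^{-d'/4}h^{\alpha'} .$$

**The PCA error.** Apply Lemma 3 to the matrices $\theta_i\theta_i^T$ with the Frobenius norm. With probability at least $1-1/(2n)$, we have $\|\Sigma-\widehat\Sigma\|_F\le\tau$. We now follow [4]. Let $P$ project onto $d'$ leading eigenvectors of $\Sigma$, and put
$$\mathcal E=\operatorname{tr}\big(\Sigma(P-\widehat P)\big)\ge0,\qquad\mu=\operatorname{tr}\big(P(I-\widehat P)\big)=\operatorname{tr}\big((I-P)\widehat P\big)=\tfrac12\|P-\widehat P\|_F^2\le d' .$$
Optimality of $\widehat P$ for $\widehat\Sigma$ gives $\mathcal E\le\operatorname{tr}((\Sigma-\widehat\Sigma)(P-\widehat P))\le\tau\sqrt{2\mu}$. The identity $P-\widehat P=P(I-\widehat P)-(I-P)\widehat P$ gives $\mathcal E\ge(\lambda_{d'}-\lambda_{d'+1})\mu$. Hence
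$$\operatorname{tr}\big(\Sigma(I-\widehat P)\big)=\mathcal E+\sum_{j>d'}\lambda_j\le\min\Big(\tau\sqrt{2d'},\frac{2\tau^2}{\lambda_{d'}-\lambda_{d'+1}}\Big)+\epsilon(d-d').$$
Both error bounds hold together with probability at least $1-1/n$. Substituting them into (6) proves the theorem. $\square$
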